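# STABLE HYPOTHESES WITH SEVERAL CAUSES: STABLE COMPRESSION FOR EVERY O-MINIMAL LANGUAGE

Claude

*Autonomous unpublished manuscript*

The stability of a hypothesis is the share of subsamples from which it is derived again. A single cause described by intervals can be derived with stability bounded below independently of the sample size. It is shown that this fails for two causes in four dimensions if two causes must be returned, and that voting restores it in great generality. For every fixed language of hypotheses definable in an o-minimal structure on the reals, a deterministic rule is constructed. On each realizable sample it returns a vote of boundedly many hypotheses. The vote is correct on all the examples and is unchanged when any examples outside a bounded set are removed. These languages therefore have stable sample compression schemes of bounded size. They include unions of boxes, polytopes, decision trees, and neural networks, each of fixed size. For ReLU networks with W weights the bound is $2^{\mathrm{poly}(W)}$. The case of arbitrary languages of finite VC dimension is not settled.

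## 1. LANGUAGES OF HYPOTHESES AND RULES THAT DERIVE THEM

Kuznetsov [1] proposed to judge a hypothesis by how often it is reproduced on subsamples. His hypotheses come from an idempotent, commutative, and associative similarity operation. For objects with N numeric features, the similarity of a set of examples is their bounding box. At most 2N examples determine this box, so at least a share $4^{-N}$ of the subsamples reproduce it, however large the sample.

A property usually has several causes. The similarity operation then does not say which examples belong to which cause, and the way they are divided may depend on all the data. The relevant index is the stability of the whole prediction, defined at the end of [1]. We ask whether a rule can fit the data exactly and keep this index bounded away from zero.

**Definition 1.1.** A *language* consists of a set Z of possible examples, a set T of hypotheses, and, for each $z\in Z$, the set $F_z\subseteq T$ of hypotheses that *agree* with z. A *sample* is a finite set $S\subseteq Z$. It is *realizable* if some hypothesis agrees with all its members.

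The following are examples of languages.

1. Several causes in the interval semilattice. An example is a point of $\mathbb R^N$ with a sign, and a hypothesis is a union of s closed boxes. It agrees with the positive examples inside it and the negative examples outside it.

2. Parametric classifiers. An example is a pair (x, y), a hypothesis is a vector $t\in\mathbb R^D$, and agreement means $h_t(x)=y$. Here $h_t$ may be a polytope, a decision tree, or a neural network.

3. Regression with tolerance η. Agreement means $|f_t(x)-y|\le\eta$.

**Definition 1.2.** A *rule* is a function R on samples. It is *proper* if, on each realizable sample, it returns one hypothesis that agrees with the whole sample.

Like a similarity operation, a rule uses no randomness and ignores the order and repetition of examples.

In §4 we show that every proper rule for two boxes in $\mathbb R^4$ has stability O(1/n) on some samples of size n. The main result, Theorem 5.1, removes this obstacle by allowing a vote of boundedly many hypotheses. It holds under a combinatorial tameness condition, which every o-minimal language satisfies (§6). In each such language a bounded set of examples plays the part that support vectors play for half-spaces, although no convexity is assumed.

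## 2. STABLE RULES: MOTIVATION AND PRECEDENTS

A sample compression scheme [2] reconstructs, from a bounded part of a sample, a classifier correct on all of it. Moran and Yehudayoff [3] constructed such schemes for all classes of finite VC dimension. Recent work gives schemes of nearly quadratic size [4] and proper schemes [5]. Earlier, Johnson and Laskowski [6] treated o-minimal classes by induction on the parameters.

Compression alone does not give reproducibility, since a scheme may choose other examples when it is run on a subsample. A scheme is *stable*, in the sense of Bousquet, Hanneke, Moran, and Zhivotovskiy [7], if removing unchosen examples never changes its choice. This property gives error of order 1/n [7] and conditional mutual information bounded independently of n [10].

Stable schemes of bounded size are known for half-spaces, for maximum and intersection-closed classes of finite VC dimension, and for classes with a finite online mistake bound [7, 8]. Violator spaces [9] express a related property in optimization. Voting has been analysed through randomized stable schemes whose size grows with the sample [11]. We know of no earlier bounded stable scheme even for unions of two half-spaces in an arbitrary fixed dimension.

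Our proof uses two earlier ideas. Lemma 5.4 is the minimax and sampling argument of [3]. The sweep in Lemma 5.3 is in the spirit of the work of Gyárfás and Lehel [12] on piercing unions of intervals. The new steps are to make the sweep invariant under removal of examples, and to alternate it with the minimax argument so that the parameters can be fixed one at a time. The use in §4 of unrealizable sets that become realizable after one deletion follows the treatment of proper learning in [7].

## 3. BASIC DEFINITIONS

**Definition 3.1.** The *stability* of a rule R on a sample S of size n is
$$I(R,S)=2^{-n}\,\#\{S'\subseteq S: R(S')=R(S)\}.$$
The index $I_j(R,S)$ is the corresponding share among subsets of size j.

The integral index of [1] omits subsets of sizes 0, 1, and n, which changes the value by $O(n2^{-n})$. Equal results give equal predictions, so I(R, S) is also a lower bound for the stability of prediction on any set of objects.

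**Definition 3.2.** A rule R has *support size* b if each sample S has a subset κ(S) of at most b examples such that
$$\kappa(S)\subseteq S'\subseteq S\quad\Longrightarrow\quad \kappa(S')=\kappa(S)\ \text{ and }\ R(S')=R(S).$$

If R(S) is correct on each realizable S, then κ, with R as the reconstruction map, is a stable compression scheme of size b without side information. Counting the subsets that contain κ(S) gives
$$I(R,S)\ge 2^{-b},\qquad I_j(R,S)\ge 1-\frac{b(n-j)}{n}. \tag{1}$$

An *interval* of a linearly ordered set means any convex subset. The VC dimension of a family of sets is the largest size of a set on which the family cuts out all subsets.

**Definition 3.3.** A language is *tame*, with parameters $D,d\ge1$ and $k(\cdot)\ge1$, if $T=L_1\times\dots\times L_D$ is a product of nonempty linearly ordered sets and the following hold.

(a) The family $\{F_z\}_{z\in Z}$ and the dual family $\{\{z:t\in F_z\}\}_{t\in T}$ have VC dimension at most d.

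(b) Let Y be a Boolean combination of q sets $F_z$. For every $j\le D$ and every $a\in L_1\times\dots\times L_{j-1}$, the set
$$\{\lambda\in L_j:\ (a,\lambda)\text{ is a prefix of some } t\in Y\}$$
is a union of at most k(q) intervals.

Our rules access the sample through only one kind of operation.

**Definition 3.4.** A *selection* of cost r is specified by a set $Q\subseteq Z^r$ and a linear order on Q. On a sample S it returns the least element of $Q\cap S^r$, or the answer "none". A *selection procedure* makes a finite sequence of selections. The choice of each selection, the decision to stop, and the output depend only on the earlier answers. Its cost is the largest total cost of a run.

Taking the least element is itself an idempotent, commutative, and associative operation. A selection is thus a similarity operation applied to tuples of examples.

We fix a linear order on Z and break ties between tuples lexicographically. Whenever a point is taken from a known nonempty set, it is taken by a choice function fixed in advance.

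**Lemma 3.1.** A selection procedure of cost b defines a rule of support size b.

**Proof.** Let κ(S) consist of all examples occurring in the answers on S, and let $\kappa(S)\subseteq S'\subseteq S$. Suppose that the runs on S and S′ have coincided so far. They then make the same next selection. If its answer on S is "none", the same holds on S′. Otherwise the least admissible tuple of S has all its entries in S′ and is still least there. By induction the runs coincide. □

## 4. LOSS OF STABILITY CAUSED BY A SECOND CAUSE

**Theorem 4.1.** Let R be a proper rule for unions of two boxes in $\mathbb R^4$. For every $m\ge3$ there is a realizable sample S of 4m − 1 examples with $I(R,S)\le 2/(m-1)$.

**Proof.** Let U consist of the 2m positive examples
$$p_i=(i,\,m+1-i,\,0,\,0),\qquad r_i=(0,\,0,\,i,\,m+1-i)\qquad(1\le i\le m)$$
and the following 2m negative examples:
$$(m,m,0,0),\qquad(0,0,m,m),\qquad(1,m,m,1),$$
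$$c_i=(i,m,m-i,m)\ \ (1\le i\le m-1),\qquad c'_i=(m,i,m,m+1-i)\ \ (2\le i\le m-1).$$

1\. *U is not realizable.* Suppose that $B_1\cup B_2$ agrees with U, with $p_1\in B_1$. The first three negative examples prevent a box from containing any of the pairs $\{p_1,p_m\}$, $\{r_1,r_m\}$, $\{p_1,r_m\}$. Hence $p_m,r_m\in B_2\setminus B_1$ and $r_1\in B_1$.

Let α and β be the largest indices with $p_\alpha,r_\beta\in B_1$. Then $1\le\alpha,\beta\le m-1$ and $p_{\alpha+1},r_{\beta+1}\in B_2$. Therefore
$$B_1\supseteq[0,\alpha]\times[0,m]\times[0,\beta]\times[0,m],\qquad B_2\supseteq[0,m]\times[0,m-\alpha]\times[0,m]\times[0,m-\beta]. \tag{2}$$
If $\alpha+\beta\ge m$, then $c_\alpha\in B_1$. Otherwise $c'_{m-\alpha}\in B_2$. Both are impossible.

2\. *Each sample $S_i=U\setminus\{c_i\}$ is realizable.* Take the boxes on the right sides of (2) with $\alpha=i$ and $\beta=m-i$. They cover all positive examples, and $c_i$ is the only negative example in either.

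3\. By step 1, $R(S_i)$ errs on $c_i$ and on no other member of U. These m − 1 hypotheses are therefore distinct, even as classifiers. Each of the $2^{4m}$ subsets of U reproduces at most one of them. For some i, at most $2^{4m}/(m-1)$ of the $2^{4m-1}$ subsets of $S_i$ reproduce $R(S_i)$. □

## 5. CONSTRUCTION OF STABLE RULES

We use the following sampling theorem [13, 14]. There is an absolute constant $C_0\ge1$ with this property. Let w be a probability distribution on a finite set, let a family of subsets have VC dimension at most $d$, where $d\ge1$, and let $0<\gamma<1$. For every integer $q\ge C_0d/\gamma^2$ there is a q-tuple of points, repetitions allowed, whose frequency in each member of the family is within γ of the probability of that member.

**Theorem 5.1.** Let a language be tame with parameters D, d, k, and let $0<\varepsilon\le1/2$. Put
$$q=\left\lceil \frac{C_0\,d\,(4D+3)^2}{\varepsilon^2}\right\rceil,\qquad b=5Dq\,\bigl(q\,k(q)+1\bigr)^{q^2}.$$
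There is a selection procedure of cost at most b that, on every sample S, returns one of the following:

(i) an unrealizable subset of S with at most q members;

(ii) hypotheses $t_1,\dots,t_q$ such that every example of S agrees with more than $(1-\varepsilon)q$ of them.

On a realizable sample the result is always (ii). The rule has support size b, and its stability is at least $2^{-b}$ on every sample.

For the proof we first solve an auxiliary problem on a line. We say that a set of points *pierces* a family if it meets every member.

Let Λ be linearly ordered. A *K-set* is a union of at most K intervals of Λ. For a nonempty K-set G, let $G^{\circ}$ be its lowest maximal interval, let $G^-=G\setminus G^{\circ}$, and let
$$A(G)=\{x\in\Lambda: x\le y\text{ for some }y\in G^{\circ}\}.$$
Then $G^-$ is a (K − 1)-set and A(G) is an initial segment of Λ. Initial segments are linearly ordered by inclusion. Write $M(K,\tau)=\binom{K+\tau}{\tau}$.

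A family may fail to be pierceable by τ points even though all its small subfamilies are pierceable. We therefore work with a stronger property that always has a small witness.

**Definition 5.1.** Let $\mathcal G$ be a finite family of K-sets. If K = 0 or τ = 0, it is *(K, τ)-obstructed* when it is nonempty. If $K,\tau\ge1$, it is (K, τ)-obstructed when it contains the empty set, or when for some initial segment A both of the following hold:

- the family $\mathcal G_A=\{G^-: G\in\mathcal G,\ G\ne\varnothing,\ G^{\circ}\subseteq A\}$ is (K − 1, τ)-obstructed;
- the family $\mathcal G^A=\{G\in\mathcal G: G\cap A=\varnothing\}$ is (K, τ − 1)-obstructed.

By induction, the empty family is not obstructed, and an obstructed family remains so when K-sets are added.

**Lemma 5.2.** A (K, τ)-obstructed family cannot be pierced by τ points. It contains a (K, τ)-obstructed subfamily of at most M(K, τ) sets.

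**Proof.** We use induction on K + τ. If K = 0, or τ = 0, or the family contains the empty set, a single member proves both claims. Otherwise take A as in the definition.

Suppose that τ points pierce $\mathcal G$. If none lies in A, they pierce $\mathcal G_A$. If one lies in A, the other τ − 1 pierce $\mathcal G^A$. Either case contradicts the induction hypothesis.

For the second claim, take small obstructed subfamilies of $\mathcal G_A$ and $\mathcal G^A$. Replace each member of the first by a set G from which it arises. The resulting subfamily of $\mathcal G$ is obstructed through the same A. It has at most $M(K-1,\tau)+M(K,\tau-1)=M(K,\tau)$ members. □

**Lemma 5.3.** Let $U\subseteq Z^q$, and let a K-set $G_u\subseteq\Lambda$ be given for each $u\in U$. Put $M=M(K,\tau)$. There is a selection procedure of cost at most $qM^2$ that returns at most M − 1 points. These points pierce
$$\mathcal G(S)=\{G_u:u\in U\cap S^q\}$$
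whenever this family is not (K, τ)-obstructed, and in particular whenever τ points can pierce it.

**Proof.** We use induction on K + τ. If K = 0 or τ = 0, an unobstructed family is empty, and we return no points.

Let $K,\tau\ge1$, $M_1=M(K-1,\tau)$, and $M_2=M(K,\tau-1)$. Delete from U the indices with $G_u=\varnothing$; this does not change an unobstructed family $\mathcal G(S)$. We describe the procedure and check its correctness when $\mathcal G(S)$ is unobstructed. The bounds on cost and size hold for all samples.

Consider the sequences $u_1,\dots,u_{M_1}\in U\cap S^q$ for which $\{G_{u_1}^-,\dots,G_{u_{M_1}}^-\}$ is (K − 1, τ)-obstructed. Select one for which
$$A=A(G_{u_1})\cup\dots\cup A(G_{u_{M_1}})$$
is least. Both the admissibility of a sequence and its value A depend on the sequence alone, so this is a selection of cost $qM_1$.

If the answer is "none", Lemma 5.2 shows that $\{G_u^-:u\in U\cap S^q\}$ is not (K − 1, τ)-obstructed. We pierce it by induction and stop. Otherwise we use the segment A to divide U into three parts.

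1\. *Indices with $A(G_u)\subsetneq A$.* The corresponding sets $G_u^-$, for $u\in S^q$, are not (K − 1, τ)-obstructed. If they were, Lemma 5.2 would give an admissible sequence with a strictly smaller value of A. We pierce them by induction.

2\. *Indices with $G_u\cap A=\varnothing$.* The selected sequence shows that $\mathcal G(S)_A$ is (K − 1, τ)-obstructed. Since $\mathcal G(S)$ is not obstructed, $\mathcal G(S)^A$ is not (K, τ − 1)-obstructed. We pierce it by induction.

3\. *The remaining indices.* Here $A\subseteq A(G_u)$ and $G_u$ meets A. Since A is an initial segment, $G_u^{\circ}$ meets A. By convexity, $G_u^{\circ}\cap A$ is a final segment of A. Final segments of A are nested. Select an index $u\in S^q$ of this part with the smallest such segment, if there is one, and take a point of that segment. It pierces all the sets of this part that occur in $\mathcal G(S)$.

The number of points is at most $(M_1-1)+(M_2-1)+1=M-1$. The cost is at most
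$$q(M_1+1+M_1^2+M_2^2)\le q(M_1+M_2)^2=qM^2.\qquad\square$$

We return to the setting of Theorem 5.1 and put $\gamma=\varepsilon/(4D+3)$. For $t\in T$ and $u\in Z^q$, let e(t, u) be the share of entries of u with which t disagrees. For $v\in T^q$ and $z\in Z$, let e(v, z) be the share of entries of v that disagree with z.

**Definition 5.2.** A set $V\subseteq T$ is *θ-adequate* for a nonempty sample S if for every $u\in S^q$ there is $t\in V$ with $e(t,u)\le\theta$.

One selection of cost q tests whether a known set V is θ-adequate: it asks for the least tuple u that violates the condition.

**Lemma 5.4.** If V is θ-adequate for S, there is $v\in V^q$ such that $e(v,z)\le\theta+2\gamma$ for every $z\in S$. The entries of v form a (θ + 2γ)-adequate set.

**Proof.** Keep one hypothesis of V for each pattern of agreement with S, so that V is finite. Let w be any distribution on S. By condition (a) and the sampling theorem, some $u\in S^q$ approximates the w-error of every hypothesis within γ. Adequacy then gives $t\in V$ with w-error at most θ + γ.

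By the minimax theorem, there is a distribution on V under which every $z\in S$ has probability of disagreement at most θ + γ. Apply the sampling theorem to this distribution and the sets $F_z$ to obtain v.

For $u\in S^q$, the average of e(t, u) over the entries t of v equals the average of e(v, z) over the entries z of u. This is at most θ + 2γ, which proves the last claim. □

The tuple v in Lemma 5.4 may depend on the whole sample. Until its last step, the procedure uses only the fact that such a tuple exists.

**Proof of Theorem 5.1.** First test, at cost 1, whether S is empty, and if so return a fixed tuple of hypotheses. Next select the least $u\in S^q$ whose entries form an unrealizable set. If there is one, return that set. Otherwise T is 0-adequate.

For a set P of prefixes of length j, let $[P]\subseteq T$ be the set of their extensions. We construct, for $j=0,\dots,D$, sets $P_j\subseteq L_1\times\dots\times L_j$ determined by the answers so far, such that
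$$|P_j|\le q\quad\text{and}\quad[P_j]\text{ is }4j\gamma\text{-adequate for }S. \tag{3}$$
The set $P_0$ consists of the empty prefix. Put $K=qk(q)$ and $M=M(K,q)$. Suppose that $P_{j-1}$ has been found, and let $\theta=4(j-1)\gamma$.

1\. *Fixing the next coordinate.* Order $\Lambda=P_{j-1}\times L_j$ lexicographically. For $u\in Z^q$ define
$$G_u=\{a\in\Lambda:\ a\text{ is a prefix of some }t\in T\text{ with }e(t,u)\le\theta+2\gamma\}.$$
The set $\{t:e(t,u)\le\theta+2\gamma\}$ is a Boolean combination of q sets $F_z$. By condition (b), $G_u$ has at most k(q) intervals in each of the at most q copies of $L_j$. Thus it is a K-set.

By Lemma 5.4, $[P_{j-1}]$ contains a (θ + 2γ)-adequate set of at most q hypotheses. Their prefixes of length j pierce $\{G_u:u\in S^q\}$. Lemma 5.3, with τ = q, therefore finds a set $Q\subseteq\Lambda$ of fewer than M points that pierces this family, at cost at most $qM^2$. By the definition of $G_u$, the set [Q] is (θ + 2γ)-adequate.

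2\. *Shortening the list.* Apply Lemma 5.4 to [Q] and take prefixes. This shows that there is a nonempty $P\subseteq Q$ with $|P|\le q$ for which [P] is (θ + 4γ)-adequate. Test the at most $M^q$ candidates P in a fixed order, and let $P_j$ be the first that passes. This costs at most $qM^q$ and establishes (3).

3\. *Choosing the vote.* After D rounds of steps 1 and 2, $P_D$ is a 4Dγ-adequate set of at most q hypotheses. By Lemma 5.4, some $v\in P_D^{\,q}$ satisfies
$$e(v,z)\le(4D+2)\gamma<\varepsilon\qquad\text{for all }z\in S.$$
Go through the at most $q^q$ tuples v in a fixed order. For each, select the least example with $e(v,z)\ge\varepsilon$. Return the first v for which the answer is "none".

Since $2\le q\le M\le(K+1)^q$, the total cost is at most
$$1+q+D(qM^2+qM^q)+q^q\le5DqM^q\le b.$$
Lemma 3.1 and inequality (1) give the remaining claims. □

## 6. APPLICATIONS

A structure on the ordered real field is *o-minimal* if each definable subset of ℝ is a finite union of points and intervals. We call a language *o-minimal* if $Z\subseteq\mathbb R^N$, $T=\mathbb R^D$, and the agreement relation is definable in such a structure.

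**Theorem 6.1.** Every o-minimal language is tame, so Theorem 5.1 applies to it. In particular, every o-minimal language of classifiers has a stable compression scheme whose size depends only on the language.

**Proof.** Definable families in an o-minimal structure have finite VC dimension [15, Chapter 5], which gives (a). The members of a definable family of subsets of ℝ have a uniformly bounded number of components [15, Chapter 3]. For fixed q, the sets in (b) form finitely many definable families, one for each j and each Boolean function of q arguments. This gives (b).

Take ε = 1/2 in Theorem 5.1 and predict the most frequent label among the q classifiers, breaking ties in a fixed way. This is correct on every example of a realizable sample. □

The real field with exponentiation is o-minimal [16]. Hence the theorem covers every fixed network built from arithmetic operations, comparisons, ReLU, sigmoid, and softmax units. For regression with tolerance η in an o-minimal language, take the median of the q outputs. It is within η of the observed value on every example of a realizable sample.

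**Theorem 6.2.** Suppose that agreement between $z\in\mathbb R^N$ and $t\in\mathbb R^D$ is determined by the signs of ℓ polynomials in (z, t) of degree at most Δ, where $\ell,\Delta\ge1$. Then, in Theorem 5.1, both q and $\log b$ can be bounded by a fixed polynomial in D, N, $\log(2\ell\Delta)$, and 1/ε.

**Proof.** The sign conditions of m polynomials of degree at most Δ in r variables have in total at most
$$\sum_{i=0}^r\binom mi4^i\,\Delta(2\Delta-1)^{r-1}\le(10m\Delta)^r$$
connected components [17]. Once a prefix is fixed, the set Y in (b) is a union of such components for qℓ polynomials in at most D variables. Each component projects to an interval, so we may take $k(q)=(10q\ell\Delta)^D$.

If either family in (a) cuts out all subsets of an n-element set, then $2^n\le(10n\ell\Delta)^{D+N}$. Thus we may take $d=O\bigl((D+N)\log(2(D+N)\ell\Delta)\bigr)$. Substitute these values into Theorem 5.1. □

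Consider a feed-forward ReLU classifier with W weights and a thresholded output. It has at most W units, at most W relevant inputs, and at most $2^W$ activation patterns. Under each pattern the input of each unit is a polynomial of degree at most W + 1. Theorem 6.2 gives a vote of poly(W) networks with support size $2^{\mathrm{poly}(W)}$.

For interval data the result can be stated without voting, in the terms of [1]. A *(+)-hypothesis* is then a box that contains no negative example and is the bounding box of the positive examples in it. We allow it to rest on a single example.

**Theorem 6.3.** For all N and s there are a number b′ and a rule of support size b′ with the following property. If the positive examples of a sample in $\mathbb R^N$ can be covered by s boxes containing no negative example, the rule returns at most b′ (+)-hypotheses that cover all the positive examples.

**Proof.** Apply Theorem 5.1 with ε = 1/2 to unions of s boxes, a tame language by Theorem 6.1. The region where more than half of the q voters answer positively is a union of at most $(s+1)^q$ boxes. Indeed, each is obtained by choosing a majority of the voters and intersecting one box from each. These boxes cover the positive examples and contain no negative one.

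In each box, make 2N selections of cost 1 to find the positive examples that are extreme in each coordinate. Replace the box by their bounding box, or discard it if it has no positive example. The result is a list of (+)-hypotheses produced by a selection procedure of cost at most $b'=b+2N(s+1)^q$. Apply Lemma 3.1. □

The instability in Theorem 4.1 thus comes from insisting on two causes. Some larger fixed number of causes can always be derived stably.

Stability also substantiates the vote on new data. Let n examples be drawn independently from a distribution on whose support some hypothesis is always correct. Assume the support is countable, to avoid questions of measurability. By the known bound for stable schemes [7], the vote of Theorem 6.1 has error $O((b+\log(1/\delta))/n)$ with probability at least 1 − δ. By [10, Theorem 3.4], its conditional mutual information is at most $2b\log2$ for all $n\ge b$, although it fits the sample exactly.

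## 7. REMAINING QUESTIONS

1\) *Arbitrary VC classes.* Condition (b) is used only to apply Lemma 5.3, but we have not been able to remove it. We do not settle whether every class of finite VC dimension has a stable compression scheme of bounded size.

2\) *The size of the bound.* Some dependence on the language is necessary. Suppose that r points can be given arbitrary binary labels, and label them at random. A classifier derived from j of them fits the others with probability $2^{j-r}$. Averaging over subsets shows that any rule that fits its realizable samples has stability at most $(3/4)^r$ on one of them. Our lower bound is far smaller. We do not know whether b can be made polynomial in Theorem 6.2.

3\) *Running time.* For a fixed language the procedure inspects $O(n^b)$ tuples. It proves that stable rules exist, and it is not a practical algorithm.
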